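\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Db}{\overline{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathsf{d}}

\title[Risk-sensitive control of degenerate reflected diffusions]
{Risk-sensitive control of degenerate reflected diffusions on the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider ergodic risk-sensitive control of a diffusion in the orthant with uniformly completely-$\mathcal S$ reflection. The drift and the covariance are controlled, continuous and of at most linear growth. For a near monotone running cost we prove, with no ellipticity or recurrence assumption, that the least cost over all controls and initial states is attained by a weak solution under a relaxed stationary Markov control. If the covariance is nondegenerate and the data are locally H\"older continuous, this cost is attained from every initial state and is an eigenvalue of the HJB equation.
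\end{abstract}

\maketitle

\section{Introduction and Problem Description}

This paper concerns ergodic risk-sensitive control of a reflected diffusion in the $d$-dimensional orthant whose covariance may degenerate and may depend on the control. Gauttam, Suresh Kumar and Pal \cite[Theorem 3.2]{GKP} obtain an optimal control from the Hamilton--Jacobi--Bellman (HJB) equation when the running cost is near monotone. They assume a bounded drift, a uniformly elliptic uncontrolled covariance, a single smooth reflection field, and recurrence under every stationary Markov control. We keep near monotonicity and replace the other hypotheses by continuity, linear growth and a uniform completely-$\mathcal S$ condition, (A1) and (A2) below.

Our main result, Theorem \ref{main}, shows that the least cost over all controls and initial states is the minimum of the mean running cost over a set of eigenmeasures. Every minimizing measure disintegrates into a relaxed stationary Markov control, which is optimal from almost every initial state with respect to that measure. The restriction on the initial state cannot be dropped (Remark \ref{sharp}). If the covariance is nondegenerate and the data are locally H\"older, Theorem \ref{main2} solves the HJB equation, which is now fully nonlinear, and shows that every minimizing selector is optimal from every initial state. We do not assume uniqueness in law, so a control is called optimal when some weak solution under it attains the value.

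For near monotone costs on $\mathbb R^d$, Arapostathis and Biswas \cite{AB} removed blanket stability. They obtain optimality among all admissible controls for bounded data whose outward radial drift vanishes at infinity, and otherwise among stationary Markov controls. Anugu and Pang \cite{AP} obtain optimality among all admissible controls under a hypothesis that mixes an inf-compact cost with a Lyapunov condition, provided that some stationary Markov control has finite cost. The orthant is studied under stability conditions in \cite{Pr,GP}; see \cite{BBs} for a survey. In \cite{AB,AP,Pr,GP} the covariance is nondegenerate and uncontrolled. We do not treat their Lyapunov hypotheses. The closest existence results without irreducibility that we know of are in discrete time \cite{Ja,CS}. Theorem \ref{main} is a risk-sensitive counterpart of the occupation measure theory of risk-neutral control \cite{BB,KS98}.

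The rest of this section sets up the problem. Section 2 treats two auxiliary discounted problems, one for measures and one for functions. Section 3 proves the two main theorems.

\vspace{.1in}

Let $D=(0,\infty)^d$, $F_i=\{x\in\Db:x_i=0\}$ and $I(x)=\{i:x_i=0\}$. Let $S$ be a compact metric space and $U=\mathcal P(S)$. On $\Db\times S$ we are given a drift $b$, a symmetric nonnegative definite covariance $a$, and a running cost $r\ge0$. Functions of $s\in S$ are extended to $U$ by integration, and $\sigma(x,v)=a(x,v)^{1/2}$. The state solves the reflected stochastic differential equation (RSDE)
\begin{equation}\label{state}
\begin{aligned}
dX_t&=b(X_t,v_t)\,dt+\sigma(X_t,v_t)\,dW_t+\sum_{i=1}^d\gamma_i(X_t)\,d\xi^i_t,\\
d\xi^i_t&=I_{\{X_t\in F_i\}}\,d\xi^i_t,\qquad \xi^i_0=0 .
\end{aligned}
\end{equation}
Here $X$ is continuous and $\Db$-valued, and the $\xi^i$ are continuous and nondecreasing. The following assumptions hold throughout.

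\smallskip
\noindent{\bf (A1)} The functions $a,b,r$ are continuous, and $|b(x,s)|+\|a(x,s)\|\le C(1+|x|)$.

\smallskip
\noindent{\bf (A2)} The fields $\gamma_i:\Db\to\mathbb R^d$ are bounded and uniformly continuous. There is $\eta>0$ such that for every $z\in\partial D$ some probability vector $n(z)$ supported on $I(z)$ satisfies
\[
n(z)\cdot\gamma_i(z)\ge\eta\qquad\text{for all } i\in I(z).
\]

For constant fields, (A2) is equivalent to the reflection matrix being completely-$\mathcal S$. This is necessary and sufficient for the existence of nondegenerate semimartingale reflecting Brownian motion \cite{RW,TW}. A single uniformly oblique field $\gamma$, as in \cite{GKP}, is the case $\gamma_i=-\gamma$.

\subsection{Classes of controls}
Solutions of (\ref{state}) are weak solutions. They are defined on some filtered probability space that carries a Wiener process $W$ and a progressively measurable $U$-valued control $v$. Let $\cA$ be the set of laws of $(X,\xi,v)$, and let $\cA(x)$ be the subset with $X_0=x$. Paths carry the locally uniform topology. The control is viewed as the measure $v_t(ds)\,dt$, with the compact topology of vague convergence.

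A stationary Markov control is a Borel map $v:\Db\to U$. A \emph{solution under $v$} is a solution with $v_t=v(X_t)$ for a.e.\ $t$. We do not require it to be a Markov process.

\subsection{Ergodic cost criterion}
Put $R_t=\int_0^t r(X_{t'},v_{t'})\,dt'$. For a risk parameter $\theta>0$ define
\[
J(P)=\limsup_{T\to\infty}\frac1{\theta T}\ln E^P\big[e^{\theta R_T}\big],\qquad
\beta(x)=\inf_{P\in\cA(x)}J(P),\qquad \beta=\inf_{x\in\Db}\beta(x).
\]
Replacing $r$ by $\theta r$, we take $\theta=1$. A stationary Markov control is \emph{optimal from $x$} if some solution $P\in\cA(x)$ under it has $J(P)=\beta(x)$. This is the usual notion whenever the solution is unique in law. That is so, for example, when the $\gamma_i$ are constant and $a$ is constant and nondegenerate, by \cite{TW} and Girsanov's theorem.

\subsection{Properties of controlled RSDEs}
Set $G=\max_i\sup|\gamma_i|$, $\cD=\mathbb R+C^2_c(\mathbb R^d)$, and
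\begin{gather*}
\cL f(x,s)=b(x,s)\cdot\nabla f(x)+\tfrac12\operatorname{trace}\big(a(x,s)\nabla^2f(x)\big),\\
\cH=\{f\in\cD:\ \gamma_i\cdot\nabla f\ge0\text{ on }F_i\text{ for all }i\}.
\end{gather*}
We begin with a scale-uniform version of the test functions of \cite{KR}.

\begin{lemma}\label{test}
There are a constant $C$ and smooth functions $\phi_\epsilon$ on $\mathbb R^d$, $0<\epsilon\le1$, such that
\[
|\phi_\epsilon|\le C\epsilon,\quad|\nabla\phi_\epsilon|\le C,\quad|\nabla^2\phi_\epsilon|\le C/\epsilon,\quad
\gamma_i\cdot\nabla\phi_\epsilon\ge1\ \text{ on }F_i .
\]
Each $\phi_\epsilon$ is a locally finite sum of compactly supported elements of $\cH$.
\end{lemma}

\begin{proof}
It suffices to treat $\epsilon$ so small that $|\gamma_i(x)-\gamma_i(z)|\le\eta/4$ whenever $|x-z|\le\epsilon$. Let $c_0=\eta/(8G)$ and $\ell_k=\epsilon\,(c_0/(8d))^k$. Fix a smooth nondecreasing $\chi$ with $\chi'=1$ on $(-\infty,c_0/2]$ and $\chi=0$ on $[c_0,\infty)$.

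A point $y\in\partial D$ has at most $d-1$ nonzero coordinates. So for some $0\le k<d$ none of them lies in $(\ell_{k+1},\ell_k]$. Obtain $z$ from $y$ by setting to zero the coordinates that are at most $\ell_{k+1}$. With $\ell=\ell_k$, put
\[
\psi_y(x)=\ell\,\chi\big(n(z)\cdot x/\ell+c_0|x-z|^2/\ell^2\big).
\]
This function is supported in $B(y,C\epsilon)$ and vanishes on $\Db\setminus B(z,\ell)$. The ball $B(z,\ell)$ meets $F_i$ only if $i\in I(z)$. Hence on every $F_i$,
\[
\gamma_i\cdot\nabla\psi_y\ge(\eta-\eta/4-2c_0G)\,\chi'=\tfrac\eta2\,\chi'\ge0 .
\]
Since $n(z)\cdot z=0$, the factor $\chi'$ equals $1$ on $B(z,c_0\ell/4)$, and this ball contains $B(y,\ell_d)$. Now sum $(2/\eta)\psi_y$ over a maximal $\ell_d$-separated subset of $\partial D$. The overlap of the supports is bounded independently of $\epsilon$, which gives the stated bounds.
\end{proof}

Let $\Phi_\pm=(1+|x|^2)^{1/2}\pm(G+1)\phi_1+C$, with $C$ so large that $\Phi_\pm\ge2+|x|$. By (A1),
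\begin{equation}\label{lyap}
\pm\gamma_i\cdot\nabla\Phi_\pm\ge1\ \text{ on }F_i,\qquad
|\cL\Phi_\pm|+\nabla\Phi_\pm\cdot a\nabla\Phi_\pm\le C\Phi_\pm .
\end{equation}
Thus $e^{-Ct}\Phi_-(X_t)$ is a supermartingale, and
\begin{equation}\label{noexp}
P\Big(\sup_{t\le T}|X_t|\ge N\Big)\le e^{CT}\Phi_-(x)/N,\qquad P\in\cA(x).
\end{equation}
Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $h^\pm_k=\chi_0(k^{-1}\ln\Phi_\pm)$. These functions equal $1$ near infinity, decrease in $k$, and vanish on any given compact set for large $k$. By (\ref{lyap}),
\begin{equation}\label{cut}
\pm h_k^\pm\in\cH,\qquad|\cL h_k^\pm|\le C/k .
\end{equation}

\begin{lemma}\label{compact}
The set $\cA$ is closed. A subset of $\cA$ with tight initial distributions is relatively compact.
\end{lemma}

\begin{proof}
By (\ref{noexp}), it suffices to prove tightness for the processes stopped on leaving a bounded set. For $0<t-t'\le1$, apply It\^o's formula to $\phi_\epsilon(X)$ on $[t',t]$, with $\epsilon=(t-t')^{1/2}$. It bounds $\sum_i(\xi^i_t-\xi^i_{t'})$ by $C\epsilon$ plus the modulus of a stochastic integral with bounded integrand. Hence
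\[
E|\xi_t-\xi_{t'}|^4+E|X_t-X_{t'}|^4\le C(t-t')^2,
\]
and tightness follows.

The constraints on $\xi$ are closed. The processes $X-X_0-\int b\,dt-\sum_i\int\gamma_i\,d\xi^i$ and $\int a\,dt$ are continuous functions of $(X,\xi,v)$. So under a limit law the first is a local martingale whose bracket is the second. This is equivalent to (\ref{state}).
\end{proof}

Since it is defined by a martingale problem, $\cA$ is stable under mixing, and under conditioning and pasting at stopping times \cite{SV,ENJ}. The same holds for the solutions under a fixed stationary Markov control. That $\cA(x)$ is nonempty is shown in Corollary \ref{exist}.

Let $f\in\cH$, let $w>0$ be Lipschitz on $[0,T]$, and suppose $Ee^{R_T}<\infty$. It\^o's formula gives
\begin{multline}\label{ito}
E\int_0^Tw(t)e^{R_t}\Big[\cL f+\Big(r+\frac{w'(t)}{w(t)}\Big)f\Big](X_t,v_t)\,dt\\
\le w(T)E\big[e^{R_T}f(X_T)\big]-w(0)Ef(X_0).
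\end{multline}
The localization can be removed because $f$ and $\cL f$ are bounded and $\int_0^Tre^{R_t}dt\le e^{R_T}$.

\subsection{Notations}
We write $B_N=\{x\in\Db:|x|<N\}$ and $\dd(x)=\min_ix_i$. The one-point compactification of $\Db$ is $\Db_\infty$, and $\cL f=0$ at $\infty$ for $f\in\cD$. A finite measure $\mu$ on $\Db\times S$ is disintegrated as $\hat\mu(dx)\,v_\mu(x)(ds)$, where $v_\mu$ is any Borel version. A solution whose initial distribution is a finite measure means the corresponding multiple of a probability law. We use the following form of the Hahn--Banach theorem.

\smallskip
\noindent{\bf (HB)} If a convex cone of continuous functions on a compact metric space contains no strictly positive function, then some probability measure gives all its elements a nonpositive integral.

\section{Analysis of the Discounted Problems}

\subsection{Discounted occupation measures}
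We use the following theorem from \cite{KS98}; see also \cite{BB}, and \cite[Section 3]{KS17} with no singular part.

\begin{theorem}[Kurtz--Stockbridge]\label{KS}
Let $\mathsf E$ and $S'$ be compact metric spaces. Let $A$ be a linear map into $C(\mathsf E\times S')$, defined on a subalgebra of $C(\mathsf E)$ that contains $1$ and separates points. Suppose that $A1=0$ and that $f\mapsto Af(\cdot,s)$ satisfies the positive maximum principle for each $s$. Let $\lambda>0$, and let $m(dx,ds)=\hat m(dx)m_x(ds)$ and $\kappa(dx)$ be finite measures with
\[
\int(Af-\lambda f)\,dm+\int f\,d\kappa=0\qquad\text{for all }f .
\]
Then the martingale problem for the operator $f\mapsto\int Af(x,s)\,m_x(ds)$ has a solution $Q$ with initial distribution $\kappa$ such that $\int_0^\infty e^{-\lambda t}Q(X_t\in\cdot)\,dt=\hat m$.
\end{theorem}

This solution need not be Markov, so its occupation measure does not control exponential functionals. We repair this by restarting it at random times. In the next lemma, ``solution'' refers either to (\ref{state}) under a fixed stationary Markov control, or to a martingale problem as in Theorem \ref{KS}.

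\begin{lemma}\label{restart}
Let $\lambda>0$, let $q\ge0$ be Borel and locally bounded, and let $m$, $\pi$ and $\kappa=\pi+qm$ be finite measures on the state space. Suppose that a solution $Q$ with initial distribution $\kappa$ satisfies $\int_0^\infty e^{-\lambda t}Q(X_t\in\cdot)\,dt=m$. For any solution put
\[
n_t(\cdot)=E\Big[e^{\int_0^t(q(X_{t'})-\lambda)\,dt'};\ X_t\in\cdot\,\Big].
\]
\begin{itemize}
\item[(a)] Some solution with initial distribution $\pi$ has $\int_0^\infty n_t\,dt\le m$.
\item[(b)] Some solution with initial distribution $m$ has $n_t\le m$ for all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Q=\int Q_x\,\kappa(dx)$, where $Q_x$ is a solution from $x$ for all $x$ outside a $\kappa$-null Borel set. We may set $q=0$ on that set. Indeed, since $qm\le\kappa$, this changes $q$ only on an $m$-null set, and a solution as in (a) or (b) spends no time there. Put $K_t(x,\cdot)=e^{-\lambda t}Q_x(X_t\in\cdot)$.

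Run a solution $Q^0$ together with a clock that rings at rate $q(X_t)$. At each ring, continue according to $Q_y$, where $y$ is the current state. The rings do not accumulate: in the compact case $q$ is bounded, and for (\ref{state}) the bound (\ref{noexp}) holds after any number of restarts. So the result is a solution. Between rings, the survival probability $e^{-\int q}$ cancels the weight $e^{\int q}$. Splitting according to the number of rings, we get $n_t=\sum_{k\ge0}n_t^k$, where
\[
n^0_t=e^{-\lambda t}Q^0(X_t\in\cdot),\qquad
n_t^{k+1}=\int_0^t(q\,n^k_{t'})K_{t-t'}\,dt' .
\]

For (a), take $Q^0=\int Q_x\,\pi(dx)$. Put $K=\int_0^\infty K_t\,dt$ and $N^k=\int_0^\infty n^k_t\,dt$. Then $N^0=\pi K$ and $N^{k+1}=(qN^k)K$, while $m=\pi K+(qm)K$. Induction on $j$ gives $\sum_{k\le j}N^k\le m$.

For (b), let $Q^0$ be the mixture of the time shifts of $Q$ by $t'$, with weight $e^{-\lambda t'}dt'$. Its initial distribution is $m$, and $n_t^0=\int_t^\infty\kappa K_{t'}\,dt'\le m$. If $\sum_{k\le j}n_t^k\le m$ for all $t$, then
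\[
\sum_{k\le j+1}n_t^k\le\int_t^\infty\kappa K_{t'}\,dt'+\int_0^t(qm)K_{t'}\,dt'\le\kappa K=m .
\]
This proves (b) by induction.
\end{proof}

To handle the boundary we let the clock run during reflection, following Kurtz's treatment of constrained martingale problems; see \cite{CK}.

\begin{theorem}\label{occ}
Assume (A1) and (A2). Let $\lambda>0$, and let $\mu$ and $\kappa$ be finite measures on $\Db\times S$ and $\Db$ such that
\[
\int(\cL f-\lambda f)\,d\mu+\int f\,d\kappa\le0\qquad\text{for all }f\in\cH .
\]
Then some solution $P$ under $v_\mu$ with initial distribution $\kappa$ satisfies $\int_0^\infty e^{-\lambda t}P(X_t\in\cdot)\,dt=\hat\mu$.
\end{theorem}

\begin{proof}
For $f\in\cD$, view $\Gamma f=(\gamma_i\cdot\nabla f|_{F_i})_i$ as an element of $C_c(\bigsqcup_iF_i)$. By hypothesis, $-\int(\cL f-\lambda f)\,d\mu-\int f\,d\kappa$ is a well defined positive linear functional of $\Gamma f$. By Lemma \ref{test}, every element of $C_c(\bigsqcup_iF_i)$ is dominated by some $\Gamma f$. Hence the functional has a positive extension to this space, and there are Radon measures $\nu_i$ on $F_i$ with
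\begin{equation}\label{bar}
\int(\cL f-\lambda f)\,d\mu+\sum_i\int\gamma_i\cdot\nabla f\,d\nu_i+\int f\,d\kappa=0,\qquad f\in\cD .
\end{equation}

Extend the coefficients to $\mathbb R^d$ by composing with the projection onto $\Db$. Choose a continuous $w:\mathbb R^d\to(0,1]$ that is integrable for all the $\nu_i$. Let $\mathsf E=\mathbb R^d\cup\{\infty\}$ and $S'=S\sqcup\{1,\dots,d\}$. For $f\in\cD$ put
\[
Af(x,s)=\cL f(x,s),\qquad Af(x,i)=\frac{\gamma_i\cdot\nabla f}{w}(x),\qquad m=\mu+\sum_i(w\nu_i)\otimes\delta_i .
\]
Let $p_0,p_1,\dots,p_d\ge0$ be densities of $\hat\mu,w\nu_1,\dots,w\nu_d$ with respect to $\hat m$. Choose them to sum to $1$ everywhere, with $p_i=0$ off $F_i$ for $i\ge1$. With $q=\lambda(1-p_0)$, (\ref{bar}) reads
\[
\int(Af-\lambda f)\,dm+\int f\,d(\kappa+q\hat m)=0 .
\]
Theorem \ref{KS} and Lemma \ref{restart}(a) give a process $Y$ with initial distribution $\kappa$ that solves the martingale problem for $p_0\cL f(\cdot,v_\mu)+\sum_ip_iw^{-1}\gamma_i\cdot\nabla f$ and satisfies
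\begin{equation}\label{slow}
E\int_0^\infty e^{-\lambda T_t}g(Y_t)\,dt\le\int g\,d\hat m\quad(g\ge0),\qquad T_t=\int_0^tp_0(Y_{t'})\,dt' .
\end{equation}
The operator is a differential operator, so $Y$ can be taken continuous in $\mathsf E$. By (\ref{slow}) it stays in $\Db_\infty$. Let $\zeta$ be the hitting time of $\infty$, and put $\Xi^i_t=\int_0^t(p_i/w)(Y_{t'})\,dt'$. On $[0,\zeta)$,
\[
dY=b(Y,v_\mu(Y))\,dT+dM+\sum_i\gamma_i(Y)\,d\Xi^i,
\]
where $M$ is a local martingale with $d\langle M\rangle=a(Y,v_\mu(Y))\,dT$.

The process $T$ is strictly increasing on $[0,\zeta)$. Suppose instead that it is constant on a neighbourhood of some $t_0>0$. There $M$ is constant, $Y$ lies in $\partial D$, and $\sum_i\Xi^i$ is strictly increasing. With $z=Y_{t_0}$, (A2) shows that $n(z)\cdot Y$ is strictly increasing near $t_0$. This is impossible, since $n(z)\cdot Y$ is nonnegative and vanishes at $t_0$.

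Next, $T_{\zeta-}=\infty$. By (\ref{lyap}), $e^{-CT}\Phi_-(Y)+\sum_i\int e^{-CT}d\Xi^i$ is a nonnegative local supermartingale on $[0,\zeta)$, so its paths are bounded. On $\{T_{\zeta-}<\infty\}$ this forces $\zeta=\infty$ and $\sum_i\Xi^i_\infty<\infty$. That contradicts $t\le T_t+\sum_i\Xi_t^i$.

Thus $X=Y\circ T^{-1}$ and $\xi^i=\Xi^i\circ T^{-1}$ form a solution under $v_\mu$. Replacing $g$ by $p_0g$ in (\ref{slow}) gives $\int_0^\infty e^{-\lambda t}P(X_t\in\cdot)\,dt\le\hat\mu$. The two sides have the same mass, by (\ref{bar}) with $f=1$, so they are equal.
\end{proof}

\begin{corollary}\label{exist}
Assume (A1) and (A2). Then $\cA(x)\ne\emptyset$ for every $x\in\Db$.
\end{corollary}

\begin{proof}
Let $f\in\cH$ and $\epsilon>0$, and let $z$ maximize $f-\epsilon\ln\Phi_-$ over $\Db$. We claim that $z\in D$. Otherwise the negative of the gradient at $z$ is a nonzero vector $\nu\ge0$, supported in $I(z)$, with $\nu\cdot\gamma_i(z)<0$ for all $i$ in its support. Among all such vectors take one whose support $I'$ is minimal. By (A2) at nearby points and continuity, some probability vector $n'$ supported on $I'$ has $n'\cdot\gamma_i(z)>0$ for $i\in I'$. Subtract from $\nu$ the largest multiple of $n'$ that leaves it nonnegative. The result has negative products with $\gamma_i(z)$, $i\in I'$, so it is nonzero, and it has smaller support. This contradiction proves the claim.

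Hence $\cL f(z,s)-f(z)+f(x)\le C\epsilon+\epsilon\ln\Phi_-(x)$. So none of the functions $\cL f-f+f(x)$, $f\in\cH$, is strictly positive on $\Db_\infty\times S$. Let $\mu$ be the measure given by (HB). Taking $f=-h_k^-$ gives $\int h_k^-\,d\mu\le h_k^-(x)+C/k$, so $\mu$ has no mass at infinity. Apply Theorem \ref{occ} with $\lambda=1$ and $\kappa=\delta_x$.
\end{proof}

\begin{theorem}\label{FK}
Assume (A1) and (A2). Let $\mu\in\mathcal P(\Db\times S)$ satisfy $\int r\,d\mu<\infty$. Let $\rho\ge0$, and let $\pi$ be a finite measure on $\Db$, possibly zero, such that
\begin{equation}\label{sub}
\int\big(\cL f+(r-\rho)f\big)\,d\mu+\int f\,d\pi\le0\qquad\text{for all }f\in\cH .
\end{equation}
\begin{itemize}
\item[(a)] Some solution under $v_\mu$ with initial distribution $\pi$ satisfies $\int_0^\infty e^{-\rho t}Ee^{R_t}\,dt\le1$.
\item[(b)] Some solution under $v_\mu$ with initial distribution $\hat\mu$ satisfies $E[e^{R_t};X_t\in\cdot\,]\le e^{\rho t}\hat\mu$ for all $t\ge0$.
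\end{itemize}
\end{theorem}

\begin{proof}
Put $\lambda=\rho+1$, $q(x)=1+r(x,v_\mu(x))$ and $\kappa=\pi+q\hat\mu$. Then (\ref{sub}) is the hypothesis of Theorem \ref{occ}. Apply Lemma \ref{restart} with $m=\hat\mu$.
\end{proof}

It follows that stationary Markov controls suffice from each initial state, with no structural condition on the cost.

\begin{corollary}
Assume (A1) and (A2). If $\rho>\beta(x)$, then some solution $P\in\cA(x)$ under a stationary Markov control has $J(P)\le\rho$.
\end{corollary}

\begin{proof}
Take a law in $\cA(x)$ with cost less than $\rho$. The measure
\[
\int_0^\infty E\big[e^{R_t-\rho t};\,X_t\in dx;\,v_t(ds)\big]\,dt
\]
has finite mass $I$. Integration by parts shows that it integrates $r$. Let $\mu$ be its normalization. Letting $T\to\infty$ in (\ref{ito}) with $w=e^{-\rho t}$ gives (\ref{sub}) with $\pi=\delta_x/I$. So some solution under $v_\mu$ from $x$ has $\int_0^\infty e^{-\rho t}Ee^{R_t}dt\le I$. Since $Ee^{R_t}$ is nondecreasing, its cost is at most $\rho$.
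\end{proof}

\subsection{The discounted HJB equation}
This subsection is used only for Theorem \ref{main2}. It requires the following assumption.

\smallskip
\noindent{\bf (E)} The matrix $a(x,s)$ is positive definite for all $(x,s)\in\Db\times S$. The functions $a,b,r$ are locally H\"older continuous in $x\in\Db$, uniformly in $s$.

\smallskip
We use three classical interior results.
\begin{itemize}
\item The Krylov--Safonov Harnack inequality holds for linear uniformly elliptic equations with bounded measurable coefficients and bounded right-hand side \cite[Sections 9.7--9.8]{GT}.
\item Let $c(x,s)\le0$ and $g(x)$ be H\"older in $x$, uniformly in $s$. On a ball with closure in $D$, the equation $\min_s[\cL u+cu]+g=0$ has a unique classical solution for given continuous boundary data. Interior $C^{2,\delta}$ estimates hold for some $\delta>0$ \cite{Sa}.
\item If $K'\subset D$ is compact and $\psi\ge0$ is Borel and vanishes off $K'$, then
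\begin{equation}\label{krylov}
E^P\int_0^\infty e^{-t}\psi(X_t)\,dt\le C(K')\|\psi\|_{L^d},\qquad P\in\cA .
\end{equation}
To see this, apply Krylov's estimate \cite[Section 2.2]{Kr} to each passage from $K'$ to the boundary of a fixed neighbourhood with compact closure in $D$. The conditional expectation of the discount over one passage is bounded away from $1$, so the estimates can be summed.
\end{itemize}
Also, by (E) and the occupation time formula for each coordinate, solutions spend no time on $\partial D$.

The next two lemmas carry the interior estimates up to the corners.

\begin{lemma}\label{hit}
Assume (A1), (A2) and (E). For each $N$ there are $c_1,p,\ell_0\in(0,1)$ with the following property. If $x\in B_N$, $\ell\le\ell_0$ and
\[
\tau=\ell\wedge\inf\{t\ge0:\ |X_t-x|\ge\ell\ \text{ or }\ \dd(X_t)\ge c_1\ell\},
\]
then $P(\dd(X_\tau)\ge c_1\ell)\ge p$ for every $P\in\cA(x)$.
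\end{lemma}

\begin{proof}
For small $\ell$, the function $f(y)=|y-x|^2+2G\ell\phi_1(y)$ has $\cL f\ge1/C$ on $\Db\cap B(x,\ell)$ and $\gamma_i\cdot\nabla f\ge0$ on $F_i\cap B(x,\ell)$. Its oscillation on this ball is at most $C\ell^2$. So $E\tau\le C\ell^2$ and $P(\tau=\ell)\le C\ell$.

Now put
\[
g(y)=(4G+1)\frac{\phi_{\epsilon\ell}(y)-\phi_{\epsilon\ell}(x)}{\ell}-\frac{|y-x|^2}{\ell^2},
\]
with $\epsilon$ fixed so that the first term is at most $1/2$ in modulus. Then $g(x)=0$, $g\le1/2$, and $g\le-1/2$ where $|y-x|=\ell$. On $B(x,2\ell)$ we have $\ell|\nabla g|+\ell^2|\nabla^2g|\le C$, and $\gamma_i\cdot\nabla g\ge1/\ell$ on $F_i\cap B(x,2\ell)$. Hence, for small $c_1$,
\[
|\nabla g|\ge\frac1{2G\ell}\qquad\text{on }\{y\in\Db\cap B(x,\ell):\dd(y)\le c_1\ell\}.
\]
By (E), $\cL e^{Mg}\ge0$ on this set for a large $M$ independent of $x$ and $\ell$. It\^o's formula gives
\[
1\le Ee^{Mg(X_\tau)}\le e^{-M/2}+e^{M/2}\big(P(\dd(X_\tau)\ge c_1\ell)+C\ell\big).
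\]
This proves the lemma for small $\ell_0$.
\end{proof}

Given bounded continuous functions $c(x,s)$ and $g(x)$, write
\[
\mathcal N_t(u)=e^{\int_0^tc}u(X_t)+\int_0^te^{\int_0^{t'}c}g(X_{t'})\,dt',
\]
where $c$ is evaluated along $(X,v)$.

\begin{lemma}\label{harnack}
Assume (A1), (A2) and (E). Let $u\ge0$ be bounded and Borel on $\Db$, with $u\in C^2(D)$ and $\min_s[\cL u+cu]+g=0$ in $D$. Suppose that for each $x\in\Db$ some $P\in\cA(x)$ satisfies $u(x)=E\mathcal N_\tau(u)$ for all bounded stopping times $\tau$. Let $N>\sqrt d$ and $|c|\le M$ on $B_{N+2}\times S$. Then there are $C,\delta>0$, depending only on $N$, $M$ and the dynamics, such that:
\begin{itemize}
\item[(i)] $\|u\|_{C^{\delta}(B_N)}\le C\sup_{B_{N+2}}(u+|g|)$;
\item[(ii)] if $g=0$, then $\sup_{B_N}u\le C\inf_{B_N}u$.
\end{itemize}
\end{lemma}

\begin{proof}
A measurable minimizer turns the equation into a linear one, so the interior Harnack inequality applies. We use Lemma \ref{hit} on $B_{N+1}$, with its stopping time $\tau$.

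(i) Normalize the supremum to be $1$. Fix $z\in B_N$, and let $\omega(\ell)$ be the oscillation of $u$ on $\Db\cap B(z,\ell)$. The set
\[
Q=\{y:\ |y-z|\le2\ell,\ \dd(y)\ge c_1\ell\}
\]
is convex, and it is nonempty by Lemma \ref{hit}. Take the infimum and supremum of $u$ over $\Db\cap B(z,3\ell)$. One of $u-\inf u$ and $\sup u-u$, call it $\tilde u$, is at least $\omega(3\ell)/2$ at a point of $Q$. A Harnack chain of bounded length gives $\tilde u\ge c_2\omega(3\ell)-C\ell^2$ on $Q$.

For $x\in\Db\cap B(z,\ell)$ we have $|u(x)-Eu(X_\tau)|\le C\ell$. So $\tilde u(x)\ge pc_2\omega(3\ell)-C\ell$. Thus $\omega(\ell)\le(1-pc_2)\omega(3\ell)+C\ell$ for small $\ell$, and (i) follows by iteration.

(ii) Let $\mathbf 1=(1,\dots,1)$. A point $y\in B_{N+1}$ with $\dd(y)\ge c_1\ell$ is joined to $\mathbf 1$ by a Harnack chain of length $O(1+|\ln\ell|)$. So for some $k$,
\[
C^{-1}\ell^ku(\mathbf 1)\le u(y)\le C\ell^{-k}u(\mathbf 1).
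\]
With $\ell=\ell_0$, Lemma \ref{hit} gives $u(x)\ge e^{-M}Eu(X_\tau)\ge u(\mathbf 1)/C$ on $B_N$.

For the upper bound we argue as for the Carleson estimate \cite{CFMS}. If $\ell$ is small and $|x|+\ell<N+1$, then
\[
u(x)\le e^{M\ell}Eu(X_\tau)\le C\ell^{-k}u(\mathbf 1)+(1-p/2)\sup_{|y-x|\le\ell}u(y).
\]
Let $\Theta=\sup_{B_{N+1}}(N+1-|x|)^ku(x)$, which is finite, and take $\ell=\epsilon(N+1-|x|)$. Then
\[
\Theta\le C\epsilon^{-k}u(\mathbf 1)+(1-p/2)(1-\epsilon)^{-k}\Theta .
\]
For small $\epsilon$ this gives $\Theta\le Cu(\mathbf 1)$.
\end{proof}

We discount the logarithm of the value function, as in \cite{FM}.

\begin{theorem}\label{disc}
Assume (A1), (A2) and (E), let $r$ be bounded, and let $0<\alpha<1$. There is $u\in C(\Db)\cap C^2(D)$ with $0\le\alpha\ln u\le\|r\|_\infty$ and
\[
\min_{s\in S}[\cL u+ru]=\alpha u\ln u\quad\text{in }D .
\]
For each $x\in\Db$, the process $e^{\int_0^t(r-\alpha\ln u)}u(X_t)$ is a submartingale under every $P\in\cA(x)$, and a martingale under at least one.
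\end{theorem}

\begin{proof}
Put $\Lambda=\|r\|_\infty+1$ and $c=r-\Lambda\le-1$. For a bounded, locally H\"older $g\ge0$, let
\[
u(x)=\cT g(x)=\min_{P\in\cA(x)}E\mathcal N_\infty,\qquad\mathcal N_\infty=\int_0^\infty e^{\int_0^tc}g(X_t)\,dt .
\]
The expectation is continuous in $P$. By Lemma \ref{compact} the minimum is attained, $u$ is lower semicontinuous, and minimizers can be chosen Borel in $x$ \cite[Section 12.1]{SV}. Pasting these minimizers at a stopping time $\tau$, and conditioning at $\tau$, give the two inequalities
\begin{equation}\label{dpp}
u(x)\le E\mathcal N_\tau(u)\le E\mathcal N_\infty,\qquad P\in\cA(x).
\end{equation}
Both are equalities for a minimizer.

Let $B$ be a ball with closure in $D$, and let $\tau$ be its exit time. Take continuous functions $0\le\varphi_k\uparrow u$ on $\partial B$. Let $w_k$ solve $\min_s[\cL w_k+cw_k]+g=0$ in $B$ with boundary values $\varphi_k$. Then
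\[
w_k(x)=\inf_{P\in\cA(x)}E\mathcal N_\tau(\varphi_k),\qquad x\in B .
\]
Indeed, It\^o's formula gives ``$\le$''. For ``$\ge$'', use up to time $\tau$ a continuous $U$-valued feedback that nearly attains the minimum in the equation, obtained from a partition of unity.

By (E), $\tau$ is an almost surely continuous function of the path under every $P\in\cA(x)$. So the expectations above are continuous on the compact set $\cA(x)$, and they increase in $k$. We may therefore interchange limit and minimum, and (\ref{dpp}) gives $w_k\uparrow u$. By the interior estimates, $u\in C^2(D)$ and $\min_s[\cL u+cu]+g=0$. Lemma \ref{harnack}(i) now bounds the local H\"older norms of $\cT g$ in terms of $\|g\|_\infty$.

The function $F(y)=\Lambda y-\alpha y\ln y$ is increasing on $[1,y_0]$, where $y_0=e^{\|r\|_\infty/\alpha}$. Moreover $\cT F(1)=\cT\Lambda\ge1$ and $\cT F(y_0)=\cT y_0\le y_0$. Hence the iterates $u_0=1$, $u_{j+1}=\cT F(u_j)$ increase to a locally H\"older function $u\le y_0$. Interchanging limit and minimum again gives $u=\cT F(u)$, and the equation follows.

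With $g=F(u)$, (\ref{dpp}) and conditioning show that $\mathcal N_t(u)$ is a continuous submartingale, and a martingale under a minimizer. The stochastic integral of $e^{\int_0^t(\Lambda-\alpha\ln u)}$ against it equals $e^{\int_0^t(r-\alpha\ln u)}u(X_t)-u(x)$. This gives the last assertion.
\end{proof}

\section{Ergodic Control with Near Monotone Cost}

We now impose near monotonicity.

\smallskip
\noindent{\bf (A3)} $\displaystyle\liminf_{|x|\to\infty}\ \min_{s\in S}r(x,s)>\beta$.

\smallskip
This holds as soon as the left side exceeds the cost of one solution from one initial state. Fix $r_0>\beta$ and a nonempty compact set $K\subset\Db$ with $r\ge r_0$ off $K\times S$. For $n$ so large that $h_n^+=0$ on $K$, put
\[
r_n=(1-h_n^+)\,r+h_n^+\,r_0 .
\]
Then $r_n\uparrow r$, $r_n\ge r_0$ off $K\times S$, and $r_n=r_0$ near infinity. On any compact set, $r_n=r$ for large $n$.

\begin{definition}
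A measure $\mu\in\mathcal P(\Db\times S)$ is an \emph{eigenmeasure} if $\rho(\mu)=\int r\,d\mu$ is finite and
\[
\int\big(\cL f+(r-\rho(\mu))f\big)\,d\mu\le0\qquad\text{for all }f\in\cH .
\]
The set of eigenmeasures is denoted by $\cG$.
\end{definition}

For general $\theta$ the constraint reads $\int\cL f\,d\mu+\theta\operatorname{Cov}_\mu(r,f)\le0$. At $\theta=0$ it is the constraint on ergodic occupation measures; compare \cite{KR}. The last expression in (\ref{formula}) below is of Collatz--Wielandt type. For nondegenerate diffusions in smooth bounded domains such a formula is proved in \cite{ABK}.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $Z(T)=\inf_{P\in\cA}E^Pe^{R_T}$. Then
\begin{equation}\label{formula}
\beta=\min_{\mu\in\cG}\int r\,d\mu=\lim_{T\to\infty}\frac{\ln Z(T)}T
=\sup_{\substack{f\in\cH\\ \inf f>0}}\ \inf_{\Db\times S}\Big(\frac{\cL f}f+r\Big).
\end{equation}
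If $\mu$ attains the minimum, then some solution under $v_\mu$ with initial distribution $\hat\mu$ satisfies
\begin{equation}\label{dom}
E\big[e^{R_t};\,X_t\in\cdot\,\big]\le e^{\beta t}\hat\mu\qquad\text{for all }t\ge0 .
\end{equation}
For $\hat\mu$-almost every $x$ we have $\beta(x)=\beta$, and $v_\mu$ is optimal from $x$.
\end{theorem}

\begin{proof}
Let $\rho=\liminf_{T\to\infty}T^{-1}\ln Z(T)$. Then $0\le\rho\le\beta<r_0$.

\emph{Step 1: there is $\mu\in\cG$ with $\rho(\mu)=\rho$.} We average in time with a subexponential correction that makes the end terms negligible, in the spirit of Patterson's construction \cite{Pa}. Take $T_n\to\infty$ and $P_n\in\cA$ with $T_n^{-1}\ln E_ne^{R_{T_n}}\to\rho$. By the definition of $\rho$, there are positive $\delta_n\to0$ such that
\[
E_ne^{R_{T_n}}\le e^{(\rho+\delta_n)T_n},\qquad
Z(t)\ge e^{\rho t-\delta_nT_n}\quad\text{for }\ T_n/3\le t\le2T_n/3 .
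\]
Put $w_n(t)=\exp\big(-\rho t+6\delta_n\min\{t,T_n-t\}\big)$. Define probability measures $\mu_n$ by
\[
\int g\,d\mu_n=\frac1{I_n}E_n\int_0^{T_n}w_n(t)e^{R_t}g(X_t,v_t)\,dt,
\]
where $I_n$ is the normalizing constant. The middle third of the interval gives $I_n\ge(T_n/3)e^{\delta_nT_n}$. On the other hand,
\[
w_n(0)+w_n(T_n)E_ne^{R_{T_n}}\le2e^{\delta_nT_n}.
\]
Since $|w_n'/w_n+\rho|\le6\delta_n$, (\ref{ito}) yields
\begin{equation}\label{approx}
\int\big(\cL f+(r-\rho)f\big)\,d\mu_n\le6\big(\delta_n+T_n^{-1}\big)\|f\|_\infty,\qquad f\in\cH .
\end{equation}

Take $f=h_k^+$ with $k$ large. Where $h_k^+>0$ we have $r\ge r_0$, so $1+r\le C(r-\rho)$. By (\ref{cut}),
\[
\limsup_{n\to\infty}\int(1+r)\,h_k^+\,d\mu_n\le C/k .
\]
Thus $(\mu_n)$ is tight and integrates $r$ uniformly. For any limit point $\mu$, (\ref{approx}) gives $\int(\cL f+(r-\rho)f)\,d\mu\le0$ for all $f\in\cH$. Taking $f=\pm1$ shows that $\int r\,d\mu=\rho$. So $\mu\in\cG$.

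\emph{Step 2: optimality.} Let $\mu\in\cG$ be arbitrary. Theorem \ref{FK}(b) with $\pi=0$ gives a solution $P=\int P_x\,\hat\mu(dx)$ under $v_\mu$ with $E[e^{R_t};X_t\in\cdot\,]\le e^{\rho(\mu)t}\hat\mu$. In particular $Z(T)\le e^{\rho(\mu)T}$, and
\[
\int\sum_{j\ge1}j^{-2}e^{-\rho(\mu)j}E^{P_x}e^{R_j}\,\hat\mu(dx)<\infty .
\]
Since $R$ is nondecreasing, $\beta\le\beta(x)\le J(P_x)\le\rho(\mu)$ for $\hat\mu$-a.e.\ $x$. Together with Step 1 and $\rho\le\beta$, this proves everything except the last equality in (\ref{formula}).

\emph{Step 3: duality.} Let $\lambda^*$ be the supremum in (\ref{formula}). Taking $f=1$ shows that $\lambda^*\ge0$. Suppose that $f\in\cH$, $\inf f>0$ and $\cL f+rf\ge\lambda f$. Then (\ref{ito}) with $w=e^{-\lambda t}$ gives $Z(T)\ge e^{\lambda T}\inf f/\sup f$. So $\lambda^*\le\beta$.

Suppose that $\lambda^*<\lambda<\beta$. To $f\in\cH$ associate the continuous function on $(\Db_\infty\times S)\sqcup\Db_\infty$ that equals $\cL f+(r_n-\lambda)f$ on the first part and $f$ on the second. It is not strictly positive, because $r_n\le r$ and $\lambda>\lambda^*$. By (HB) there are finite measures $\mu_n'$ and $\pi_n$ on the two parts, not both zero, with
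\[
\int\big(\cL f+(r_n-\lambda)f\big)\,d\mu'_n+\int f\,d\pi_n\le0,\qquad f\in\cH .
\]
Taking $f=1$ shows that $\mu'_n\ne0$, so we may scale it to have mass $1$. Taking $f=h_k^+$ with $k$ large gives
\[
(r_0-\lambda)\int h_k^+\,d\mu'_n+\int h_k^+\,d\pi_n\le C/k .
\]
So neither measure charges $\infty$, and $(\mu_n')$ is tight.

Theorem \ref{FK}(b), applied to $r_n$, gives laws in $\cA$ with tight initial distributions and with $Ee^{\int_0^Tr_n}\le e^{\lambda T}$ for all $T$. By Lemma \ref{compact} they have a limit point in $\cA$. Since $r_n\uparrow r$, it satisfies $Ee^{R_T}\le e^{\lambda T}$ for all $T$. This contradicts $T^{-1}\ln Z(T)\to\beta$.
\end{proof}

\begin{remark}\label{sharp}
(i) The restriction on the initial state is needed. Take $d=2$, normal reflection, $S=[0,1]$, $a=0$, and
\[
b(x,s)=\big(s,\ (x_1\wedge1)(1-x_2)^+\big),\qquad r(x)=x_1+|1-x_2| .
\]
Then (A1)--(A3) hold, $\beta=\beta(0,1)=0$, and $\beta(x)\ge x_1$. From the origin, the cost is $1$ if the first coordinate stays at $0$. Otherwise the cost is the limit of that coordinate, which is positive and can be arbitrarily small. So $\beta(0,0)=\beta$, but no control attains it.

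(ii) Suppose that every solution spends positive expected time in each set of positive Lebesgue measure. Then (\ref{dom}) shows that $\hat\mu$-null sets are Lebesgue null. Hence $v_\mu$ is optimal from Lebesgue almost every $x$.

(iii) Return to $K$ is now a conclusion. Under the solution in (\ref{dom}), the probability of avoiding $K$ during $[0,t]$ is at most $e^{-(r_0-\beta)t}$.
\end{remark}

We turn to the HJB equation
\begin{equation}\label{hjb}
\min_{s\in S}\big[\cL V+rV\big]=\rho V\ \text{ in }D,\qquad\gamma_i\cdot\nabla V=0\ \text{ on }F_i,\quad1\le i\le d .
\end{equation}
A solution is a pair $(\rho,V)$ with $V\in C(\Db)\cap C^2(D)$ that satisfies the equation in $D$ and the boundary condition in the following viscosity sense. Let $\varphi\in C^2(\mathbb R^d)$ and $z\in\partial D$. If $V-\varphi$ has a local minimum relative to $\Db$ at $z$, then $\min_{i\in I(z)}\gamma_i\cdot\nabla\varphi(z)\le0$. If it has a local maximum there, then $\max_{i\in I(z)}\gamma_i\cdot\nabla\varphi(z)\ge0$. A minimizing selector is a stationary Markov control that attains the minimum in (\ref{hjb}) a.e.\ in $D$. By measurable selection, there is one whose values are Dirac masses.

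\begin{theorem}\label{main2}
Assume (A1)--(A3) and (E).
\begin{itemize}
\item[(i)] We have $\beta(x)=\beta$ for all $x\in\Db$. Equation (\ref{hjb}) has a solution $(\beta,V)$ with $V\ge1$ locally H\"older on $\Db$. Every solution $(\rho,\tilde V)$ with $\inf\tilde V>0$ has $\rho\ge\beta$.
\item[(ii)] Every minimizing selector $v$ for $(\beta,V)$ is optimal from every $x\in\Db$. More precisely, some solution under $v$ from $x$ satisfies $Ee^{R_t}\le V(x)e^{\beta t}$ for all $t\ge0$.
\item[(iii)] A stationary Markov control is optimal from some initial state if and only if it is a version of $v_\mu$ for a minimizer $\mu$ in (\ref{formula}).
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: vanishing discount.} Let $u$ be given by Theorem \ref{disc} for the cost $r_n$ and the discount $\alpha$. As in \cite{Ja}, we normalize at the infimum. Put $m=\alpha\ln\inf u\ge0$. The submartingale property gives $u(x)\le\|u\|_\infty Ee^{R_T-mT}$ for all $P\in\cA(x)$. So $m\le\beta$.

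We claim that $\inf u=\min_Ku$. If not, put $\epsilon=(r_0-\beta)/2$, and choose a number $y$ and a point $x$ with
\[
u(x)<y<\min_Ku,\qquad\alpha\ln y\le\beta+\epsilon .
\]
Let $\tau$ be the first time that $u(X_t)\ge y$. Before $\tau$ the process is outside $K$, so $r_n-\alpha\ln u\ge\epsilon$. Under the martingale law of Theorem \ref{disc},
\[
u(x)\ge E\big[e^{\epsilon(t\wedge\tau)}u(X_{t\wedge\tau})\big].
\]
Since $u\ge1$, the integrand has lower limit at least $y$ as $t\to\infty$, whether or not $\tau$ is finite. Fatou's lemma gives $u(x)\ge y$, a contradiction.

We have $|r_n-\alpha\ln u|\le\|r_n\|_\infty$, and $K\subset B_n$ for large $n$. So Lemma \ref{harnack}(ii) gives $u/\inf u\le H_n$ on $B_n$, with $H_n$ independent of $\alpha$. Choose $\alpha=\alpha_n$ with $\alpha_n\ln H_n\le1/n$. Write $V_n=u/\inf u\ge1$ and $m_n=m$. Then $\min_KV_n=1$, and
\[
\min_s[\cL V_n+c_nV_n]=0,\qquad c_n=r_n-m_n-\alpha_n\ln V_n .
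\]
Along a subsequence, $m_n\to\rho\le\beta$ and $c_n\to r-\rho$ locally uniformly. By Lemma \ref{harnack}, the $V_n$ are locally bounded in H\"older norm on $\Db$, uniformly in $n$, and hence so are the $c_n$. By the interior estimates, a further subsequence converges locally uniformly on $\Db$ and in $C^2_{loc}(D)$. The limit $V\ge1$ is locally H\"older and satisfies $\min_s[\cL V+rV]=\rho V$ in $D$.

Let $\cA^*(x)$ be the set of $P\in\cA(x)$ under which
\[
M_t=e^{R_t-\rho t}V(X_t)
\]
is a local martingale. Take $P_n\in\cA(x)$ under which $e^{\int_0^tc_n}V_n(X_t)$ is a martingale. Weak limits of continuous local martingales are local martingales, so every limit point of $(P_n)$ lies in $\cA^*(x)$. For the same reason $\cA^*$ has a closed graph, and by Lemma \ref{compact} it has a Borel selection $x\mapsto P^*_x$. Under $P_x^*$ we have $Ee^{R_t}\le V(x)e^{\rho t}$. Hence $\beta\le\beta(x)\le\rho\le\beta$ for every $x$.

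\emph{Step 2: the boundary condition.} Suppose that $V-\varphi$ has the local minimum $0$ at $z\in\partial D$, and that $\gamma_i\cdot\nabla\varphi(z)>0$ for all $i\in I(z)$. Fix $j\in I(z)$ and put $\tilde\varphi=\varphi-\epsilon x_j+Nx_j^2$, with $\epsilon$ small and $N$ large. On a neighbourhood of $z$ in $\Db$ we have $\tilde\varphi\le V$ and $\gamma_i\cdot\nabla\tilde\varphi>0$ on $F_i$. By (E), also $\cL\tilde\varphi+(r-\beta)\tilde\varphi>0$ there. Let $\tau$ be the minimum of $1$ and the exit time from this neighbourhood. Under $P_z^*$,
\[
V(z)=EM_\tau\ge E\big[e^{R_\tau-\beta\tau}\tilde\varphi(X_\tau)\big]>\tilde\varphi(z)=V(z),
\]
a contradiction. Maxima are treated in the same way with the signs reversed.

\emph{Step 3: minimality.} Let $(\rho,\tilde V)$ be a solution with $\inf\tilde V>0$, and let $\lambda<\beta$. By (\ref{formula}), some $f\in\cH$ with $\inf f>0$ satisfies $\cL f+rf\ge\lambda f$. By (\ref{lyap}), the function $f_\epsilon=f\Phi_-^{-\epsilon}$ satisfies
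\[
\cL f_\epsilon+rf_\epsilon\ge(\lambda-C\epsilon)f_\epsilon,\qquad\gamma_i\cdot\nabla f_\epsilon>0\ \text{ on }F_i .
\]
Since $f_\epsilon/\tilde V\to0$ at infinity, a positive multiple of $f_\epsilon$ touches $\tilde V$ from below. By the boundary condition, the touching point lies in $D$. The equation at that point gives $\rho\ge\lambda-C\epsilon$. So $\rho\ge\beta$, and (i) is proved.

\emph{Step 4: proof of (ii).} The function $H=\cL V+(r-\beta)V$ is continuous on $D\times S$, and $H(y,v(y))=0$ for a.e.\ $y$. Let $O_k=\{y\in B_k:\dd(y)>1/k\}$. Mollifying $v$, we obtain continuous maps $v^k:\overline O_{k+1}\to U$ with $H(y,v^k(y))\le1/k$. They can be chosen so that $g(v^k(\cdot))\to g(v(\cdot))$ in $L^d_{loc}(D)$ for every $g\in C(S)$.

Define $P_k\in\cA(x)$ by alternating two rules. Follow $P^*$ from the current state until the process is in $\overline O_k$. Then follow the nondegenerate diffusion with feedback $v^k$ until it leaves $O_{k+1}$. The switching times do not accumulate, because every finite pasting extends to an element of the compact set $\cA(x)$. Under $P_k$, $e^{-t/k}M_t$ is a nonnegative local supermartingale. So any limit point $P$ of $(P_k)$ satisfies $Ee^{R_t}\le V(x)e^{\beta t}$.

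It remains to show that $P$ is a solution under $v$. Fix $\varphi\in C_c([0,\infty)\times D)$ and $g\in C(S)$. For bounded Borel $\psi$ put
\[
\Delta(\psi)=\Big|\int_0^\infty\varphi(t,X_t)\big(g(v_t)-\psi(X_t)\big)\,dt\Big| .
\]
For large $k$ we have $\Delta(g(v^k(\cdot)))=0$ under $P_k$. For continuous $\psi$, $\Delta(\psi)$ is a bounded continuous functional. By (\ref{krylov}), $E\Delta(\psi)$ is continuous in $\psi\in L^d_{loc}(D)$, uniformly over $\cA$. Approximating $g(v(\cdot))$ by continuous functions, we get $E^P\Delta(g(v(\cdot)))=0$. Since no time is spent on $\partial D$, it follows that $v_t=v(X_t)$ for a.e.\ $t$.

\emph{Step 5: proof of (iii).} Sufficiency is part of Theorem \ref{main}. Conversely, let $P$ be a solution under $v$ with $J(P)=\beta$. By (\ref{formula}), Step 1 of the proof of Theorem \ref{main} applies with $P_n=P$ and $T_n=n$. So a subsequence of the measures $\mu_n=\hat\mu_n(dx)\,v(x)(ds)$ converges to a minimizer $\mu$.

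For large $n$, the weight $Y_t=w_n(t)e^{R_t}$ satisfies $Y_0=1$ and $Y'\le(r+1)Y$. Hence
\[
Y_t\le e^{-t}+\int_0^te^{-(t-t')}\big(r(X_{t'},v_{t'})+2\big)Y_{t'}\,dt' .
\]
Let $\psi\ge0$ vanish off a compact set $K'\subset D$. Conditioning at time $t'$ and using (\ref{krylov}), we get
\[
\int\psi\,d\hat\mu_n\le C(K')\Big(I_n^{-1}+\int(r+2)\,d\mu_n\Big)\|\psi\|_{L^d}\le C\|\psi\|_{L^d}.
\]
The same local bound passes to $\hat\mu$. Approximating $g(v(\cdot))$ by continuous functions as before gives $\mu=\hat\mu(dx)\,v(x)(ds)$ on $D\times S$. Finally, $\hat\mu$ is a discounted occupation measure by the proof of Theorem \ref{FK}. So $\hat\mu(\partial D)=0$, and $v$ is a version of $v_\mu$.
\end{proof}

\begin{remark}
Theorem \ref{main2} differs in form from \cite[Theorem 3.2]{GKP} in two respects.

First, $\beta$ is singled out by minimality, because (\ref{hjb}) alone does not determine $\rho$. If $d=1$ and $\rho>\|r\|_\infty$, the initial conditions $V(0)=1$, $V'(0)=0$ also produce a solution with $V\ge1$.

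Second, we do not claim that $V\in W^{2,p}_{loc}(\Db)$ when $d\ge2$. For $d=1$ this follows from the equation, and the boundary condition becomes $V'(0)=0$. For $d\ge2$, condition (A2)(ii) of \cite{GKP}, which we do not use, cannot hold as stated. It makes $M\gamma$ normal to every face for a continuous invertible matrix field $M$. This forces $\gamma(0)=0$, contrary to obliqueness.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AP} S. R. Anugu and G. Pang, Ergodic risk sensitive control of diffusions under a general structural hypothesis, arXiv:2511.01100.

\bibitem{AB} A. Arapostathis and A. Biswas, Infinite horizon risk-sensitive control of diffusions without any blanket stability assumptions, Stochastic Process. Appl. 128 (2018), 1485--1524.

\bibitem{ABK} A. Arapostathis, V. S. Borkar and K. Suresh Kumar, Risk-sensitive control and an abstract Collatz--Wielandt formula, J. Theoret. Probab. 29 (2016), 1458--1484.

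\bibitem{BB} A. G. Bhatt and V. S. Borkar, Occupation measures for controlled Markov processes: characterization and optimality, Ann. Probab. 24 (1996), 1531--1562.

\bibitem{BBs} A. Biswas and V. S. Borkar, Ergodic risk-sensitive control---a survey, arXiv:2301.00224.

\bibitem{CFMS} L. Caffarelli, E. Fabes, S. Mortola and S. Salsa, Boundary behavior of nonnegative solutions of elliptic operators in divergence form, Indiana Univ. Math. J. 30 (1981), 621--640.

\bibitem{CS} R. Cavazos-Cadena and F. Salem-Silva, The discounted method and equivalence of average criteria for risk-sensitive Markov decision processes on Borel spaces, Appl. Math. Optim. 61 (2010), 167--190.

\bibitem{CK} C. Costantini and T. G. Kurtz, Markov selection for constrained martingale problems, Electron. J. Probab. 24 (2019), no. 135.

\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987), 169--219.

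\bibitem{FM} W. H. Fleming and W. M. McEneaney, Risk-sensitive control on an infinite time horizon, SIAM J. Control Optim. 33 (1995), 1881--1915.

\bibitem{GKP} S. K. Gauttam, K. Suresh Kumar and C. Pal, Risk-sensitive control of reflected diffusion processes on orthrant, arXiv:1701.01213.

\bibitem{GP} M. K. Ghosh and S. Pradhan, Zero-sum risk-sensitive stochastic differential games with reflecting diffusions in the orthant, ESAIM Control Optim. Calc. Var. 26 (2020), no. 114.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{Ja} A. Ja\'skiewicz, Average optimality for risk-sensitive control with general state space, Ann. Appl. Probab. 17 (2007), 654--675.

\bibitem{KR} W. Kang and K. Ramanan, Characterization of stationary distributions of reflected diffusions, Ann. Appl. Probab. 24 (2014), 1329--1374.

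\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

\bibitem{KS98} T. G. Kurtz and R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, SIAM J. Control Optim. 36 (1998), 609--653.

\bibitem{KS17} T. G. Kurtz and R. H. Stockbridge, Linear programming formulations of singular stochastic control problems: time-homogeneous problems, arXiv:1707.09209.

\bibitem{Pa} S. J. Patterson, The limit set of a Fuchsian group, Acta Math. 136 (1976), 241--273.

\bibitem{Pr} S. Pradhan, Risk-sensitive ergodic control of reflected diffusion processes in orthant, Appl. Math. Optim. 83 (2021), 1739--1764.

\bibitem{RW} M. I. Reiman and R. J. Williams, A boundary property of semimartingale reflecting Brownian motions, Probab. Theory Related Fields 77 (1988), 87--97.

\bibitem{Sa} M. V. Safonov, On the classical solution of nonlinear elliptic equations of second order, Math. USSR-Izv. 33 (1989), 597--612.

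\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.

\bibitem{TW} L. M. Taylor and R. J. Williams, Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant, Probab. Theory Related Fields 96 (1993), 283--317.

\end{thebibliography}

\end{document}
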